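# The Reliability Function of Error-Free Partial Alignment of Gaussian Databases at Fixed Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian databases have $n\approx e^{dR}$ rows of $d$ features, and matched rows have a fixed correlation $\rho\in(0,1)$. An algorithm must report a constant fraction of the matched pairs, and it fails if any reported pair is wrong. We determine the best exponent of this failure probability at every rate $R$ except one explicit value $R_c$. The exponent is an infimum, over cycle lengths, of finite-dimensional convex programs, and polynomial-time algorithms approach it. It yields a sharp threshold $R^*$ with a strong converse. With $I=-\frac12\log(1-\rho^2)$, this threshold lies strictly between $I/2$ and $I$, the thresholds of exact and almost exact recovery. We find the exponent in closed form at low rates and, for $\rho$ close to 1, at all rates below $R^*$. For $\rho^2\le1/2$ it is discontinuous at $R_c$. Tamir's Threshold-and-Clean algorithm is suboptimal for every $\rho$. Its threshold is at most $2I/3$, whereas $R^*=I-\frac12\log I+o(1)$ as $\rho\to1$.

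## 1 Introduction

When two databases cannot be aligned in full, one may still ask for a part of the alignment that can be trusted. Tamir [1] formalized this by the probability $P_{\rm e,2}$ that at least one reported pair is wrong. He bounded it for his Threshold-and-Clean algorithm, and found by simulation that a second algorithm improves on that bound. This raises two questions: how small can $P_{\rm e,2}$ be, and for how large a database can it vanish at all?

We answer both for fixed $\rho$ and $d$ proportional to $\log n$. In this regime the $n^2$ pairwise scores are dependent on the exponential scale, so a model with independent scores does not describe the problem. The contributions are these.

1. We prove a lower bound on $P_{\rm e,2}$ for every algorithm that reports a constant fraction of the true pairs. For $R\ne R_c$, polynomial-time algorithms approach its exponent. The sharp threshold $R^*$ follows (Theorem 1).
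2. For $R\neq R_c$, we find the exponential trade-off between missed and wrong pairs, in the range where wrong pairs are the rarer ones (Theorem 2).
3. We give closed forms in two regimes and explicit bounds for all $\rho$, and we prove a discontinuity for $\rho^2\le 1/2$ (Theorem 3).
4. We show that Threshold-and-Clean attains neither the optimal exponent nor the optimal threshold (Proposition 1).

### 1.1 Related Work

Database alignment was introduced in [2]. In the Gaussian model, exact recovery has threshold $R=I/2$ [3], and almost exact recovery has threshold $R=I$ [4, 5, 7]. Partial alignment by pairwise tests was already considered in [3]. The detection threshold is determined in [12].

Apart from [1], the closest work is that of Dai, Cullina and Kiyavash [5]. They study the number of mismatches and identify a jump caused by long alternating cycles. Their matching converse is for independent weights, and their bound for maximum likelihood between the two thresholds assumes $\rho\to0$.

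Exponential moments of alternating cycles are computed in [3, 6, 7], and the Bhattacharyya criterion for long cycles appears in [8]. Lemma 3 uses a rooted version of such computations. Error-free partial alignment of graphs was studied in [9], and the trade-off between erasures and undetected errors goes back to Forney [10]. We borrow the maximization over subconfigurations from the theory of small subgraphs of random graphs [11]. Our algorithm is a game of Ehrenfeucht–Fraïssé type.

### 1.2 Outline

Sections 2 and 3 set up the problem. Section 4 gives the algorithm and the main theorems, Section 5 evaluates the exponent, and Section 6 compares it with [1]. The proofs are in the appendices.

## 2 Notation Conventions

Logarithms are natural. The empirical covariance of vectors $z_1,z_2,\ldots\in\mathbb R^d$ is the matrix $(z_a^{\mathsf T}z_b/d)$. Let $K=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, and let $K_a$ be block diagonal with $a$ copies of $K$. For a covariance matrix $M$ of $a$ ordered pairs, put
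$$\mathsf D(M)=\tfrac12\left[\operatorname{tr}(K_a^{-1}M)-2a-\log\det(K_a^{-1}M)\right].$$
This is the divergence of $\mathcal N(0,M)$ from $\mathcal N(0,K_a)$. It is convex, and its sublevel sets are compact sets of positive definite matrices. It obeys the *chain rule*: if the pairs are split into two groups, $\mathsf D$ is the sum of its values on the groups plus their mutual information.

We also write
$$q(\theta)=-\tfrac12\log(1-\theta^2),\qquad I=q(\rho),\qquad p(\theta)=\log(1-\rho\theta)+q(\theta)+I,$$
$$\theta_R=\sqrt{1-e^{-2R}},\qquad s=\sqrt{1-\rho^2},\qquad \theta_c=\frac{\rho}{1+s},\qquad R_c=\log\frac{1+s}{2s}.$$

Among $2\times2$ matrices with correlation coefficient $\theta$, the minimum of $\mathsf D$ is $p(\theta)$. It is attained when both variances equal $v(\theta)=s^2/(1-\rho\theta)$. For variances $1$ and $v=v(\theta)$, the value is
$$\tilde p(\theta)=\frac{1+v-2\rho\theta\sqrt v}{2s^2}-1-\tfrac12\log v+q(\theta)-I.$$
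If $\theta=\tanh a$ and $\rho=\tanh b$, then $q=\log\cosh a$ and $p=\log\cosh(b-a)$. Finally, $\rho\theta_c=1-s$, $p(\theta_c)=q(\theta_c)=R_c/2$, and $R_c>I/2$.

## 3 Settings, Problem Formulation, and Prior Work

### 3.1 Settings and Problem Formulation

Fix $\rho\in(0,1)$ and $R>0$. Let $n=\lceil e^{dR}\rceil$ and $d\to\infty$. Given a uniform permutation $\sigma$, the *true pairs* $(X_i,Y_{\sigma(i)})$ are independent, and each consists of $d$ independent samples from $\mathcal N(0,K)$.

An algorithm $\psi$, possibly randomized, sees both databases and knows $\rho$. It reports cells of an $n\times n$ table, at most one in each row and column. Let $W$ be the number of reported pairs that are not true pairs, and define
$$P_{\rm e,2}(\psi)=\mathbb P\{W\ge1\},\qquad P_{\rm miss}(\psi)=\tfrac1n\,\mathbb E\,\#\{i:(i,\sigma(i))\notin\psi\}.$$

The *reliability function* is the supremum of $\liminf-\frac1d\log P_{\rm e,2}$ over sequences of algorithms with $P_{\rm miss}$ bounded away from 1. Our results also hold for the worst-case $\sigma$ used in [1], because our algorithm performs identically for all $\sigma$.

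### 3.2 Prior Work

Threshold-and-Clean puts a dot in cell $(i,j)$ when the cosine of the angle between $X_i$ and $Y_j$ is at least $\theta$. It then *cleans* the table by deleting every dot that shares a row or column with another dot. Let $P$ and $Q$ be the probabilities that a true and a false pair receive a dot. Theorem 2 of [1] gives
$$P_{\rm e,2}\le n^2Q(1-P)^2. \tag{1}$$

## 4 Optimal Partial Alignment Recovery

### 4.1 The "Challenge-and-Clean" Algorithm

The parameters are an integer $m\ge2$ and a number $\tau>0$. A list of cells in distinct rows and columns is *admissible* if every sublist $A$ that contains the first cell has empirical covariance $\hat M_A$ satisfying
$$\mathsf D(\hat M_A)\le(|A|-1)R+\tau.$$

Each cell is examined by a game, starting from the list that contains this cell alone. In each of $2m$ rounds, a challenger names an unused row or column. A defender gives it an unused partner and appends the resulting cell. The first cell receives a dot if the defender has a strategy that keeps the list admissible. The table is then cleaned.

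Searching the game trees takes $O_m(dn^{4m+2})$ operations.

### 4.2 Theoretical Guarantees

A *$k$-cycle* is a positive definite covariance matrix $\Sigma$ of centered Gaussian variables $(x_a,y_a)_{a\in\mathbb Z_k}$. We call $(x_a,y_a)$ its $a$-th *pair*, $(x_a,y_{a+1})$ its $a$-th *link*, and $(x_0,y_0)$ its *root*. Let $D_A$ be the value of $\mathsf D$ on the pairs indexed by $A$, and $D'_B$ its value on the links indexed by $B$. Define
$$F(\Sigma,R)=\max_{A\ni0}\big[D_A-(|A|-1)R\big],\qquad G(\Sigma,R)=\max_{B\supseteq\{-1,0\}}\big[D'_B-|B|R\big].$$
For $T\ge0$, let
$$\mathsf E_k(R,T)=\min\{G(\Sigma,R):F(\Sigma,R)\le T\},\qquad \mathsf E(R,T)=\inf_{k\ge2}\mathsf E_k(R,T).$$
Each $\mathsf E_k$ is a convex program. We omit $T$ when it is zero, and set $R^*=\sup\{R:\mathsf E(R)>0\}$.

The next two theorems are proved in Appendices B and C.

**Theorem 1 (Reliability function and threshold).** *Fix $\rho\in(0,1)$ and $R,\gamma,\delta>0$.*

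1. *Every sequence of algorithms satisfies*
$$\mathbb P\{|\psi|\ge\delta n,\ W=0\}\le e^{d(\mathsf E(R)+\gamma)}P_{\rm e,2}(\psi)+o(1).$$
2. *Suppose that $R\ne R_c$ and $\mathsf E(R)>0$. For suitable constants $m,\tau$, Challenge-and-Clean has $P_{\rm miss}\to0$ and $P_{\rm e,2}\le e^{-d(\mathsf E(R)-\gamma)}$ for large $d$. At $R=R_c$ the same holds with the right limit $\mathsf E(R_c+)$ in place of $\mathsf E(R)$.*

*Consequently, for $R<R^*$ one can report $n-o(n)$ pairs, all correct, with probability tending to 1. For such $R\ne R_c$, the reliability function equals $\mathsf E(R)$. For $R>R^*$, every algorithm has $\mathbb P\{|\psi|\ge\delta n,\ W=0\}\to0$.*

**Theorem 2 (Missed pairs and wrong pairs).** *Fix $\rho\in(0,1)$ and $R,T,\gamma>0$, and let $d$ be large.*

1. *Every algorithm with $P_{\rm miss}\le e^{-dT}$ has $\mathbb EW\ge e^{-d(\mathsf E(R,T)+\gamma)}$.*
2. *If $R\ne R_c$ and $T<R+\mathsf E(R,T)$, then Challenge-and-Clean with suitable $m,\tau$ has $P_{\rm miss}\le e^{-dT}$ and $\mathbb EW\le e^{-d(\mathsf E(R,T)-\gamma)}$.*

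### Discussion

A cycle gives two explanations of the same vectors: either its pairs are true or its links are. The condition $F=0$ means that a typical true pair is the root of such a configuration. An algorithm that reports the root errs under the second explanation, and $G$ is the exponent of that event. The maxima appear because a configuration cannot occur without all of its parts.

The infimum over $k$ can be approximated from both sides. By Lemma 2,
$$\min_{k\le2m}\mathsf E_k\big(R+O(\tfrac{\log m}{m}),T\big)\le\mathsf E(R,T)\le\min_{k\le2m}\mathsf E_k(R,T). \tag{2}$$
Hence cycles of length at most $2m$ determine $R^*$ to within $O(\log m/m)$.

## 5 Evaluating the Exponent

Put $c_+=\rho/(1-\rho)$, $c_-=-\rho/(1+\rho)$, and
$$\Psi(\lambda)=\frac12\sum_{\pm}\Big[\log(1+\lambda c_\pm)+\frac{\lambda c_\pm}{1+\lambda c_\pm}\Big].$$
The following is proved in Appendix D.

**Theorem 3.**

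1. *If $R\le I-8$, or if $R$ is sufficiently small given $\rho$, then*
$$\mathsf E(R)=\mathsf E_2(R)=\sup_{0<\lambda\le1}\frac{\Psi(\lambda)-(1+\lambda)R}{\lambda}. \tag{3}$$
*For $\rho$ close enough to 1, this covers all $R\le R^*$, and*
$$R^*=\max_{0\le\lambda\le1}\frac{\Psi(\lambda)}{1+\lambda}=I-\tfrac12\log I+o(1)\qquad(\rho\to1).$$
2. *For every $\rho$,*
$$\mathsf E(R)\ge I+2p(\theta_R)-2R\qquad\text{if }R<I, \tag{4}$$
$$\mathsf E(R)\ge 3(R_c-R)+\tfrac{1-s}{s}(1-2\theta_c^2)\qquad\text{if }R\le R_c, \tag{5}$$
$$\mathsf E(R)\le I+2\tilde p(\theta)-2R\qquad\text{if }0<\theta<\rho\text{ and }R>p(\theta)+q(\theta). \tag{6}$$
*In particular, $I/2<R^*<I$.*
3. *If $\rho^2\le1/2$, then $\mathsf E(R_c)>\max\{0,\mathsf E(R_c+)\}$.*

**Remark 1.** Transpositions do not always determine the threshold. For $\rho=0.7$, (4) and (6) with $\theta=0.55$ give $0.193\le R^*\le0.212$. Taking $\lambda=1/2$ shows that $\mathsf E_2$ is still positive at $R=0.27$.

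**Remark 2.** We have no closed form for $R^*$ at moderate $\rho$. At $R=R_c$ we only place the reliability function between the positive parts of $\mathsf E(R_c+)$ and $\mathsf E(R_c)$.

## 6 Comparison with a Previous Work

For $R<I$, optimizing (1) over the thresholds that report a constant fraction of the true pairs gives the exponent
$$\mathsf E_{\rm TC}(R)=\max\{I-2R,\ 2p(\theta_R)-R\}.$$
Appendix E shows that the algorithm is no better than this bound.

**Proposition 1.** *Let $R<I$. For any thresholds $\theta_d$ under which Threshold-and-Clean has $P_{\rm miss}\le1-\delta$, there is $c_\delta>0$ such that*
$$P_{\rm e,2}\ge c_\delta\min\{1,e^{-d(\mathsf E_{\rm TC}(R)+o(1))}\}.$$

The right-hand side of (4) is continuous and strictly larger than $\mathsf E_{\rm TC}$. So the algorithm is suboptimal at every rate below $R^*$, and its threshold is strictly below $R^*$.

Since $p+q\le I$ on $[0,\rho]$, we have $\mathsf E_{\rm TC}(R)\le\max\{I-2R,2I-3R\}$. Its threshold is therefore at most $2I/3$, while $R^*/I\to1$ as $\rho\to1$.

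For the value $\rho=0.7$ used in [1], the threshold of Threshold-and-Clean is $I/2\approx0.168$, the same as for full recovery. At the rate $R=(\log200)/50$ used there, its exponent is about $0.125$. By (5), the optimal exponent is at least $0.49$.

## Appendix A – Preliminary Lemmas

Write $D,D'$ for $D_A,D'_B$ on the full index set, and $J=\rho^2/(1-\rho^2)$. On a cycle the two determinants agree, so
$$\ell(\Sigma):=D'-D=\frac{\rho}{1-\rho^2}\sum_a\mathbb E\,x_a(y_a-y_{a+1}). \tag{A.1}$$

Let $\Sigma_0$ be the covariance under which the pairs are independent with law $\mathcal N(0,K)$. It has $D_A=0$ and $D'_B\le|B|J$, and on a $k$-cycle it has $D'=kJ$.

Thus $\mathsf E_k$ is finite. It is convex, hence continuous, in $R>0$. By compactness it is right-continuous in $T$. Since $|B|\ge2$, it satisfies $\mathsf E_k(R+\eta,T)\le\mathsf E_k(R,T)-2\eta$ for $\eta\geq0$.

**Lemma 1.** *Let $\hat M$ be the empirical covariance of a fixed number of independent true pairs.*

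1. *For each $t$, $\mathbb P\{\mathsf D(\hat M)\ge t\}\le e^{-d(t-o(1))}$.*
2. *Fix a positive definite $M$ and $\gamma>0$. Take $\varepsilon$ small and then $d$ large. Given any values of the vectors in a set $A$ of the pairs, the probability that $\hat M$ is entrywise within $\varepsilon$ of $M$ is at most $e^{-d(\mathsf D(M)-\mathsf D(M_A)-\gamma)}$. If $\hat M_A$ is within $\varepsilon$ of $M_A$, it is at least $e^{-d(\mathsf D(M)-\mathsf D(M_A)+\gamma)}$. Here $\mathsf D(M_\emptyset)=0$.*

*Proof.* Part 1 is Cramér's theorem, since $\hat M$ is a mean of $d$ independent matrices with rate function $\mathsf D$.

By Stirling's formula, the Wishart density of $\hat M$ is $e^{-d\mathsf D(\cdot)+O(\log d)}$, uniformly on compact sets of positive definite matrices. By rotation invariance, the conditional law of $\hat M$ depends on the given vectors only through $\hat M_A$. The conditional density is therefore a ratio of two Wishart densities. Integrating it proves part 2. ∎

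A *path* is a positive definite covariance of $(x_a,y_a)_{-m\le a\le m}$, with links $-m,\ldots,m-1$. Define $F$ and $G$ as for cycles, and let $\mathsf H_m(R,T)$ be the minimum of $G$ over paths with $F\le T$.

**Lemma 2 (Closing a path).** *We have $\mathsf E_{m+1}(R+\eta_m,T)\le\mathsf H_m(R,T)$, where $\eta_m=C\log m/m$ and $C$ depends only on $\rho$ and an upper bound for $R+T$.*

*Proof.* Take an optimal path $\Sigma$ and replace it by $(1-1/m)\Sigma+\Sigma_0/m$. By convexity, no $D_A$ increases, and $D'_B$ increases by at most $|B|J/m$. All eigenvalues are now at least $(1-\rho)/m$. All variances are bounded, because $D_{\{a\}}\le D_{\{0,a\}}\le R+T$.

For $1\le t\le m-1$, keep the indices $t-m,\ldots,t$ and read them modulo $m+1$. This gives a cycle $\Sigma^{(t)}$ with $F\le T$. All its links are links of the path except link $t$, which is neither $0$ nor $-1$.

Adding link $t$ to a set of links increases $\mathsf D$ by at most $C'\log m$. Indeed, its trace term is bounded, and its conditional covariance has eigenvalues at least $(1-\rho)/m$. So for $B\supseteq\{-1,0\}$,
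$$D'_B(\Sigma^{(t)})\le\mathsf H_m(R,T)+|B|(R+J/m)+C'\log m\cdot\mathbb 1\{t\in B\}.$$

Average the matrices $\Sigma^{(t)}$ over $t$. By convexity, the average has $F\le T$ and
$$D'_B\le\mathsf H_m(R,T)+|B|\Big(R+\frac Jm+\frac{C'\log m}{m-1}\Big).\qquad∎$$

A cycle of length $k>2m$ contains a path, so $\mathsf E_k\ge\mathsf H_m$. This proves (2).

**Lemma 3.** *For every $k\ge2$,*
$$\mathsf E_k(R,T)\ge2k(R_c-R)+R-T+2\log(1-\theta_c^4), \tag{A.2}$$
$$\mathsf E_k(R)\ge(2k-1)(R_c-R)+(1-s-2\rho\theta_c^{2k-1})/s. \tag{A.3}$$
*If $0<\theta<\rho$ and $R>p(\theta)+q(\theta)$, then*
$$\limsup_{k\to\infty}\mathsf E_k(R)\le I+2\tilde p(\theta)-2R. \tag{A.4}$$

*Proof.* Let $f$ and $g$ be the densities of $\mathcal N(0,K)$ and $\mathcal N(0,s)$. Let $r_\kappa$ be the centered bivariate Gaussian density with variances $s$ and correlation $\kappa$. Comparing coefficients gives
$$\sqrt{f(x,y)}=e^{-R_c/2}\,r_{\theta_c}(x,y)/\sqrt{g(x)g(y)}. \tag{A.5}$$

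The pairs and links form a ring of $2k$ edges. Multiply (A.5) around the ring and integrate out all variables except the root. The result is $e^{-kR_c}h$, where
$$h(x,y)=\frac{r_{\theta_c}(x,y)\,r_\kappa(x,y)}{g(x)g(y)},\qquad\kappa=\theta_c^{2k-1},\qquad\int h=\frac1{1-\theta_c^{2k}}.$$
If $f_0$ is the density of the root under $\Sigma$, the log-sum inequality gives
$$\tfrac12(D+D')\ge kR_c+\int f_0\log(f_0/h)\ge kR_c+\log(1-\theta_c^{2k}).$$
Together with $D\le(k-1)R+T$ and $G\ge D'-kR$, this proves (A.2).

If $T=0$, then $f_0=f$. By (A.5), $\int f\log(f/r_{\theta_c})=\frac12(1/s-1-R_c)$. Also
$$\int f\log\frac{r_\kappa(x,y)}{g(x)g(y)}=q(\kappa)+\frac{\kappa(\rho-\kappa)}{s(1-\kappa^2)}\le\frac{\kappa\rho}s,$$
because $q(\kappa)\le\kappa^2/(2(1-\kappa^2))$ and $\kappa\rho\le1-s$. Substituting these into the first log-sum bound proves (A.3).

For (A.4), take the path given by the Gaussian Markov chain $\ldots,y_{-1},x_{-1},y_0,x_0,y_1,x_1,\ldots$ in which the root has covariance $K$. All other variances equal $v(\theta)$, and all other neighboring correlations equal $\theta$.

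By the chain rule, $\mathsf D$ of a set of pairs, or of links, is the sum of their individual values plus the mutual informations between consecutive members. The mutual information between links $-1$ and $0$ is $I$. Every other one that occurs is at most $q(\theta)$. With $R_1=p(\theta)+q(\theta)$, we get
$$D_A\le(|A|-1)R_1,\qquad D'_B\le I+2\tilde p(\theta)+(|B|-2)R_1$$
for $A\ni0$ and $B\supseteq\{-1,0\}$. Hence $\mathsf H_m(R_1,0)\le I+2\tilde p(\theta)-2R_1$. Apply Lemma 2, and then raise the rate from $R_1+\eta_m$ to $R$. ∎

**Lemma 4.** *The function $\mathsf E(\cdot,T)$ is right-continuous at every $R\ne R_c$.*

*Proof.* If $R<R_c$, then by (A.2), $\mathsf E$ is near $R$ the minimum of finitely many continuous functions.

If $R>R_c$, pick $R_1\in(R_c,R)$. By (A.4) with $\theta=\theta_c$, the number $C=\sup_k\mathsf E_k(R_1,T)$ is finite. Put $t=\eta/(R+\eta-R_1)$. Convexity of each $\mathsf E_k$ gives
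$$\mathsf E(R,T)\le(1-t)\mathsf E(R+\eta,T)+tC.$$
Let $\eta\downarrow0$ and use monotonicity. ∎

## Appendix B – Proof of the Achievability Parts

**True pairs.** Let the defender always answer with the true partner. He loses only if some $a\le2m+1$ true pairs, including the first cell, have $\mathsf D>(a-1)R+\tau$. There are at most $n^{a-1}$ such sets. By Lemma 1, a given true pair fails to receive a dot with probability at most $e^{-d(\tau-o(1))}$.

**False pairs.** Suppose a false pair $(x_0,y_0)$ receives a dot. Here $x_a,y_a$ denote database vectors. Let the challenger play as follows against a winning strategy.

1. For $a=0,\ldots,m-1$, he considers the true partner of $x_a$. It is either $y_0$, in which case he stops, or it is unused. In the second case he names it $y_{a+1}$, and the defender answers with $x_{a+1}$.
2. If he has not stopped, then for $a=0,\ldots,m-1$ he considers the true partner of $y_{-a}$. It is either $x_m$, in which case he stops, or it is unused. In the second case he names it $x_{-a-1}$, and the defender answers with $y_{-a-1}$.

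The empirical covariance of the resulting list is a cycle of length between $2$ and $2m$, or a path. Its links are distinct true pairs, and admissibility says that $F\le\tau$. By Lemma 2,
$$G\ge L:=\min_{2\le k\le2m}\mathsf E_k(R+\eta_m,\tau).$$

So some $b\le2m$ links, including links $-1$ and $0$, have $\mathsf D\ge bR+L$. These two links determine the false pair. Counting ordered tuples of true pairs and using Lemma 1,
$$\mathbb E\,\#\{\text{false dots}\}\le\sum_{b=2}^{2m}n^be^{-d(bR+L-o(1))}=e^{-d(L-o(1))}.$$

**Conclusion.** Each false dot deletes at most two true dots during cleaning. Therefore
$$P_{\rm e,2}\le\mathbb EW\le e^{-d(L-o(1))},\qquad P_{\rm miss}\le e^{-d(\tau-o(1))}+e^{-d(R+L-o(1))}.$$
Take $m$ large, and then $\tau>T$ close to $T$. This makes $L\ge\mathsf E(R+,T)-\gamma/2$, and we may assume $\gamma$ is small. Lemma 4 now gives part 2 of both theorems. ∎

## Appendix C – Proof of the Converse Parts

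Choose a $k$-cycle $\Sigma$ with $F\le T$ and with $G$ as close to $\mathsf E(R,T)$ as we wish. Mixing in a small multiple of $\Sigma_0$, we obtain some $\zeta>0$ with the following property.

- If $T>0$, then $F\le T-\zeta$.
- If $T=0$, the root has covariance $K$, and $D_A\le(|A|-1)R-\zeta$ whenever $0\in A$ and $|A|\ge2$.

Fix $0<\gamma<\zeta/6$. Take $\varepsilon$ so small that Lemma 1 holds with error $\gamma/2$, both for the pairs and for the links, and that $\ell$ varies by at most $\gamma$ within distance $\varepsilon$ of $\Sigma$. Constant factors are absorbed into $e^{\gamma d/2}$.

### Switches

A tuple $\mathbf i=(i_a)_{a\in\mathbb Z_k}$ of distinct rows is a *switch* for $\sigma$ if the vectors $x_a=X_{i_a}$, $y_a=Y_{\sigma(i_a)}$ have empirical covariance within $\varepsilon$ of $\Sigma$. Its root is the cell $(i_0,\sigma(i_0))$. Put $Z=e^{d(kR-D)}$. The expected number of switches lies between $Ze^{-\gamma d}$ and $Ze^{\gamma d}$.

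Let $\sigma^{\mathbf i}$ send $i_a$ to $\sigma(i_{a+1})$ and agree with $\sigma$ elsewhere. Under $\sigma^{\mathbf i}$, the root is a wrong pair. For a switch $\mathbf i$, define two counts.

- $N$ is the number of switches for $\sigma$ with the same root.
- $N'$ is the number of pairs $(\tilde\sigma,\mathbf j)$ such that $\mathbf j$ is a switch for $\tilde\sigma$ with the same root and $\tilde\sigma^{\mathbf j}=\sigma^{\mathbf i}$.

Condition on $\sigma$ and on the $2k$ vectors of $\mathbf i$. The other $n-k$ true pairs are still independent, and they are common to $\sigma$ and $\sigma^{\mathbf i}$.

A tuple $\mathbf j$ counted by $N'$ determines $\tilde\sigma$, and its links are true pairs of $\sigma^{\mathbf i}$. It also has $j_0=i_0$ and $j_{-1}=i_{-1}$. Let $B\supseteq\{-1,0\}$ be the set of positions at which it uses a row of $\mathbf i$. For given $B$ there are at most $k^kn^{k-|B|}$ tuples. By Lemma 1, each qualifies with conditional probability at most $e^{-d(D'-D'_B-\gamma/2)}$.

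The same argument applies to $N$, with sets $A\ni0$. The conditional means of $N'$ and $N$ are therefore at most
$$e^{d(kR-D'+G+\gamma)}\qquad\text{and}\qquad e^{d((k-1)R-D+F+\gamma)}, \tag{C.1}$$
respectively. Call a switch *light* if neither count exceeds $e^{3\gamma d}$ times its bound in (C.1). By Markov's inequality,
$$\mathbb E\,\#\{\text{switches that are not light}\}\le2Ze^{-2\gamma d}. \tag{C.2}$$

The map $(\sigma,\mathbf i)\mapsto(\sigma^{\mathbf i},\mathbf i)$ is a bijection. For a switch, the density of the data under $\sigma$ is at most $e^{d(D'-D+\gamma)}$ times its density under $\sigma^{\mathbf i}$, by (A.1). Given the data, the new permutation and a wrong reported cell, at most $e^{d(kR-D'+G+4\gamma)}$ light switches lead to them. Changing variables gives
$$\mathbb E\,\#\{\text{light switches with root in }\psi\}\le Ze^{d(G+5\gamma)}\,\mathbb EW. \tag{C.3}$$

If $\psi$ has no wrong pair under $\sigma$, it has at most $k$ under $\sigma^{\mathbf i}$. The same change of variables therefore gives
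$$\mathbb E\big[\mathbb 1\{W=0\}\,\#\{\text{light switches with root in }\psi\}\big]\le kZe^{d(G+5\gamma)}P_{\rm e,2}. \tag{C.4}$$

### Proof of Theorem 2, part 1

By the bound on $N$, the expected number of light switches whose root is missed is at most $2Ze^{d(F+4\gamma)}P_{\rm miss}=o(Ze^{-\gamma d})$. Adding (C.2) and (C.3) yields
$$(1-o(1))Ze^{-\gamma d}\le Ze^{d(G+5\gamma)}\,\mathbb EW.$$
Since $\gamma$ and $G-\mathsf E(R,T)$ are arbitrarily small, the claim follows. ∎

### Proof of Theorem 1, part 1

With probability tending to 1, a given true pair has empirical covariance within $\varepsilon$ of $K$. Condition on such a pair. The number of switches rooted at it has mean $\mu\ge(Z/n)e^{-\gamma d}$.

Tuples that share only the root are conditionally independent. For the others, repeat the count behind (C.1) with $|A|\ge2$. The variance is then at most $\mu(Z/n)e^{d(\gamma-\zeta)}=o(\mu^2)$.

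By the inequalities of Chebyshev and Markov, with probability tending to 1 all but $\delta n/2$ true pairs are roots of at least $(Z/2n)e^{-\gamma d}$ switches each. On this event, an output with $|\psi|\ge\delta n$ and $W=0$ contains the roots of at least $(\delta/4)Ze^{-\gamma d}$ switches. By (C.2) and (C.4),
$$\tfrac\delta4Ze^{-\gamma d}\big(\mathbb P\{|\psi|\ge\delta n,\ W=0\}-o(1)\big)\le2Ze^{-2\gamma d}+kZe^{d(G+5\gamma)}P_{\rm e,2}.$$
This proves part 1.

The consequences follow from three observations. If $P_{\rm miss}\le1-2\delta$, then $\mathbb P\{|\psi|\ge\delta n,\ W=0\}\ge\delta-P_{\rm e,2}$. For $R<R^*$ we have $\mathsf E(R+)>0$. For $R>R^*$ we have $\mathsf E(R)<0$, because $\mathsf E$ is strictly decreasing. ∎

## Appendix D – Proof of Theorem 3

Throughout, $T=0$, so the root has covariance $K$.

### Part 1

**The formula for $\mathsf E_2$.** Write
$$x_a=\sqrt{\tfrac{1+\rho}2}\,u_a+\sqrt{\tfrac{1-\rho}2}\,w_a,\qquad y_a=\sqrt{\tfrac{1+\rho}2}\,u_a-\sqrt{\tfrac{1-\rho}2}\,w_a.$$
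Under $\Sigma_0$, the variables $u_a,w_a$ are independent and standard. Formula (A.1) becomes
$$\ell=\sum_a\mathbb E\Big[\frac{c_+}4(u_a-u_{a+1})^2+\frac{c_-}4(w_a-w_{a+1})^2+\frac\rho{2s}w_a(u_{a-1}-u_{a+1})\Big]. \tag{D.1}$$

For $k=2$ the last term vanishes. For standard $u_1$ and $c>-1$,
$$-\log\mathbb E\big[e^{-c(u_0-u_1)^2/2}\,\big|\,u_0\big]=\tfrac12\log(1+c)+\frac{cu_0^2}{2(1+c)}.$$
The Gibbs variational formula, whose minimizer is Gaussian here, gives $\min(D+\lambda\ell)=\Psi(\lambda)$ for $0<\lambda\le1$.

Now $\mathsf E_2(R)=\min\{D+\ell-2R:D\le R\}$, and $\Sigma_0$ is strictly feasible. Lagrange duality with multiplier $1/\lambda-1$ gives the second equality in (3), for every $R$.

**Small rates.** We have $\mathsf E_2\le2J$. By (A.2), only boundedly many $k$ matter for $R\le R_c/2$. As $R\to0$, the feasible set shrinks to $\Sigma_0$, so $\liminf\mathsf E_k\ge kJ$. Hence $k=2$ is optimal for small $R$.

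**The range $R\le I-8$.** Put $\Gamma=c_+e^{-2R}=\rho(1+\rho)e^{2(I-R)}\ge e^{16}$ and $\xi=\mathsf E_2(R)+R$. Restricting a feasible cycle to the indices $\{0,a\}$ gives a feasible 2-cycle. Therefore
$$\xi\le\tfrac{c_+}2\,\mathbb E(u_0-u_a)^2\qquad(a\ne0). \tag{D.2}$$
Apply this to the 2-cycle obtained from $\Sigma_0$ by giving $u_0,u_1$ correlation $\theta_R$. This shows that $\xi\le\Gamma$.

Take a feasible cycle with $k\ge3$. Let $D_u$ and $D_w$ be the divergences of $(u_a)$ and $(w_a)$ from the standard Gaussian law, so that $D_u+D_w\le D\le(k-1)R$. Define
$$\delta_a=\mathbb E(u_a-u_{a+1})^2,\quad t=\frac{c_+}4\sum_a\delta_a,\quad S=\sum_a\mathbb Ew_a^2,\quad z=R-\frac{D_u}{k-1}\ge0.$$

Then $D_w\le kz$. Since $\frac12(x-1-\log x)\ge x/4-\frac12\log2$, we get $S\le4k(1+z)$. Since $\mathbb Eu_0^2=1$, Hadamard's inequality gives
$$\prod_{a=0}^{k-2}\delta_a\ge\det\operatorname{Cov}(u)\ge e^{-(k-1)-2D_u}=e^{-(k-1)(1+2R-2z)}. \tag{D.3}$$
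The inequality of arithmetic and geometric means yields $t\ge k\Gamma(1+z)/17$. Cauchy–Schwarz in (D.1) gives $\ell\ge t-S/2-\sqrt{2St}$. Thus
$$G+R\ge\ell-kz\ge t\Big(1-\frac{51}\Gamma-\sqrt{\frac{136}\Gamma}\Big)\ge\frac{240}{241}\,t.$$

It remains to show that $t\ge\frac{241}{240}\xi$. If $\delta_0\ge8e^{-2R}$, then $t\ge2\Gamma$, which suffices. Otherwise (D.3) gives $\delta_a\ge e^{-2R-2}/8$ for some $1\le a\le k-2$. By (D.2), the terms $\delta_0$ and $\delta_{k-1}$ together contribute at least $\xi$ to $t$. So
$$t\ge\xi+\Gamma/240\ge\tfrac{241}{240}\,\xi.$$
Hence $G\ge\mathsf E_2(R)$, which proves (3).

**The limit $\rho\to1$.** The zero of $\mathsf E_2$ is $R_2=\max_\lambda\Psi(\lambda)/(1+\lambda)$, and $c_+=(2+o(1))e^{2I}$. Taking $\lambda=1/(2I)$ gives $R_2\ge I-\frac12\log I-o(1)$.

Conversely, $\Psi(\lambda)\le\frac12\log(1+\lambda c_+)+\frac12$. Maximizing over $\lambda$ gives
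$$\Psi(\lambda)-(1+\lambda)R\le\tfrac12\log\frac{c_+}{2R}-R+\frac R{c_+}.$$
At $R=I-\frac12\log I+\varepsilon$, the right-hand side is $-\varepsilon+o(1)$. So $R_2=I-\frac12\log I+o(1)$. For $\rho$ close to 1 this is less than $I-8$, and then $R^*=R_2$.

### Part 2

The bounds (5) and (6) follow from (A.3) and (A.4).

For (4), the constraints $D_{\{0,1\}},D_{\{-1,0\}}\le R$ and the chain rule show that each of the links $0$ and $-1$ has mutual information at most $R$. Its correlation is therefore at most $\theta_R<\rho$, so its value of $\mathsf D$ is at least $p(\theta_R)$. One of these links contains $x_0$ and the other contains $y_0$, so the mutual information between them is at least $I$. Taking $B=\{-1,0\}$ proves (4).

The right-hand side of (4) is continuous and positive at $R=I/2$, so $R^*>I/2$. For $\theta$ slightly below $\rho$, both $p(\theta)+q(\theta)$ and $I/2+\tilde p(\theta)$ are less than $I$. By (6), $R^*<I$.

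### Part 3

Put $\omega=(1-s)/s$. The assumption $\rho^2\le1/2$ is equivalent to $2\omega\le1-\omega^2$. By (5), $\mathsf E(R_c)\ge\omega-2\omega\theta_c^2>0$.

Apply (6) with $\theta=\theta_c$, for which $v(\theta_c)=s$. This gives
$$\mathsf E(R_c+)\le\frac{1+s-2(1-s)\sqrt s}{s^2}-2-R_c=\omega+\frac{(1-\sqrt s)^2(1-s)}{s^2}-R_c.$$
Here $(1-\sqrt s)^2\le(1-s)\theta_c^2$ and $R_c=-\log(1-\theta_c^2)>\theta_c^2$. Therefore
$$\mathsf E(R_c+)<\omega-(1-\omega^2)\theta_c^2\le\mathsf E(R_c).\qquad∎$$

## Appendix E – Proof of Proposition 1

Take $\sigma$ to be the identity. A true pair is reported with probability at most $P(1-Q)^{n-1}$. Hence $P\ge\delta$ and $(n-1)Q\le\log(1/\delta)$.

Fix $i\ne j$. By rotation invariance, the probability that $(i,j)$ has a dot while $(i,i)$ and $(j,j)$ have none is $\pi=Q(1-P)^2$. Given these two true pairs, each other true pair independently puts a dot in row $i$ or column $j$ with probability at most $2Q$. So
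$$\mathbb EW\ge n(n-1)\pi(1-2Q)^{n-2}\ge c'_\delta n^2\pi.$$

Two reported cells cannot share a row or a column. Two reported wrong cells are therefore equal, transposed, of the form $(i,j),(j,l)$ in some order, or on disjoint indices. Thus
$$\mathbb EW^2\le2n^2\pi+2n^3\pi Q+n^4\pi^2.$$
It follows that $P_{\rm e,2}\ge(\mathbb EW)^2/\mathbb EW^2\ge c_\delta\min\{1,n^2\pi\}$.

Pass to a subsequence with $\theta_d\to\theta$. The bounds on $P$ and $Q$ force $\theta_R\le\theta\le\rho$. Cramér's theorem for the $2\times2$ empirical covariance gives $\pi=e^{-d(q(\theta)+2p(\theta)+o(1))}$.

With $\theta=\tanh a$ and $\rho=\tanh b$, the function $q+2p=\log\cosh a+2\log\cosh(b-a)$ is convex in $a$. Its maximum is attained at $\theta_R$ or at $\rho$, and equals $\mathsf E_{\rm TC}(R)+2R$. ∎
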